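# Aggregated Heavy-Ball Method Is Optimal for Stochastic Non-Convex Optimization in an Unknown Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is believed to help on ill-conditioned non-convex problems. Yet the guarantees for the Aggregated Heavy-Ball method (AggHB) on smooth non-convex functions are no better than those for gradient descent. We study functions that are smooth in a norm which the method does not know, and which lies within a factor $\sqrt\kappa$ of the Euclidean norm. Stationarity is measured in the dual norm. Suppressing the other problem constants, SGD needs $\Theta(\kappa\varepsilon^{-2}+\kappa^2\sigma^2\varepsilon^{-4})$ stochastic gradients. We prove that AggHB with a randomly scaled momentum step needs only $O(\kappa^{3/4}\varepsilon^{-2}+\kappa^{3/2}\sigma^2\varepsilon^{-4})$, and that unmodified AggHB attains the same noise term. Our main theorem is a matching lower bound for randomized methods at every positive noise level. We also determine the optimal complexity under the Polyak–Łojasiewicz condition. Finally, a geometric family of momentum parameters gives a single run that is optimal, up to a logarithm, for all norms simultaneously.

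## 1 Introduction

The Heavy-Ball method (HB) [17] reduces the dependence on the condition number of a quadratic problem from $\kappa$ to $\sqrt\kappa$. Its main use, however, is in stochastic non-convex optimization. For such problems Lucas et al. [15] proposed AggHB, which combines several momentum vectors and stays stable with very large momentum parameters.

Danilova [5] analyzed AggHB on smooth non-convex functions, allowing a separate stepsize for each vector. That analysis treats the method as a perturbation of gradient descent, so it cannot explain a speed-up over gradient descent. The same paper observes experimentally that AggHB behaves like the better of its momentum parameters. We ask how much momentum can gain without convexity or higher-order smoothness, and whether one run can compete with all momentum parameters at once.

### 1.1 Motivational Example

Let $f(x)=\frac1M\sum_i\ell_i(\langle a_i,x\rangle)$ with non-convex losses satisfying $|\ell_i''|\le1$, and let $\Sigma=\frac1M\sum_ia_ia_i^\top\succ0$. Then $-\Sigma\preceq\nabla^2f\preceq\Sigma$. One step preconditioned by $\Sigma^{-1}$ decreases $f$ by at least $\frac12\nabla f^\top\Sigma^{-1}\nabla f$. This is a natural measure of stationarity, because it is invariant under linear changes of the features.

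A method that does not know $\Sigma$ pays for the condition number $\kappa$ of $\Sigma$. Euclidean complexity theory, in which SGD is optimal [1, 2], does not distinguish this cost from the cost of non-convexity. Once they are separated, SGD is polynomially suboptimal.

### 1.2 Our Contributions

The table gives the number of stochastic gradients needed for $\varepsilon$-stationarity, in units of $L\Delta/\varepsilon^2$.

| Method | Complexity |
|---|---|
| SGD, best preset stepsizes | $\Theta(\kappa+\kappa^2\sigma^2/\varepsilon^2)$ |
| AggHB, constant stepsizes | $\Theta(\kappa+\kappa^{3/2}\sigma^2/\varepsilon^2)$ |
| AggHB, randomly scaled momentum step | $O(\kappa^{3/4}+\kappa^{3/2}\sigma^2/\varepsilon^2)$ |
| Any randomized method | $\Omega(\kappa^{3/4}+\kappa^{3/2}\sigma^2/\varepsilon^2)$ |

⋄ **Optimal complexity.** The upper and lower bounds match up to absolute constants (Corollary 2.3 and Theorem 3.1). The lower bound allows any $\sigma>0$ and queries in an arbitrarily large ball. It assumes $L\Delta/\varepsilon^2\ge C\ln\kappa$.

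⋄ **Momentum saves samples.** When noise dominates, unmodified AggHB needs $\sqrt\kappa$ times fewer samples than SGD with any preset schedule (Theorem 3.2).

⋄ **Global minimization.** Under the Polyak–Łojasiewicz (PL) condition, accuracy is measured by function values and does not involve the unknown norm. For $L/\mu\ge C\ln\kappa$ the optimal complexity is
$$\Theta\Big(\kappa^{3/4}\frac L\mu\ln\frac\Delta\varepsilon+\kappa^{3/2}\frac{L\sigma^2}{\mu^2\varepsilon}\Big)$$
(Corollary 2.4 and Theorem 3.1).

⋄ **All norms at once.** Letting the parameters $\beta=1-2^{-i}$ take turns removes the need to know $\kappa$, at a logarithmic cost in the error (Theorem 2.5).

### 1.3 Technical Preliminaries

We minimize a differentiable $f:\mathbb R^d\to\mathbb R$ with $f(x_0)-f_{\inf}\le\Delta$, where $f_{\inf}=\inf f$. The Euclidean norm is $|\cdot|$. We assume that some norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, satisfies
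$$\kappa^{-1/2}|x|\le\|x\|\le|x|,\qquad \|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|.\tag{1}$$
The method does not know this norm. From (1), $f$ is also $L$-smooth in $|\cdot|$, and
$$|g|\le\|g\|_*\le\sqrt\kappa\,|g|,\qquad \|\nabla f(x)\|_*^2\le2L(f(x)-f_{\inf}).\tag{2}$$
The example above has $L=\lambda_{\max}(\Sigma)$ and $\|x\|^2=x^\top\Sigma x/L$. The maximum norm, with $\kappa=d$, is also allowed.

A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|_*\le\varepsilon$. The PL condition is
$$\|\nabla f(x)\|_*^2\ge2\mu(f(x)-f_{\inf})\quad\text{for all }x.\tag{3}$$

Methods access $f$ only through an oracle. At a point $x$ it uses fresh randomness to return a vector $g$ with
$$\mathbb Eg=\nabla f(x),\qquad\mathbb E|g-\nabla f(x)|^2\le\sigma^2.\tag{4}$$
We call a problem *affine* if $\|\cdot\|$ comes from an inner product and the stronger bound $\mathbb E\|g-\nabla f(x)\|_*^2\le\sigma^2$ holds. These are standard smooth stochastic problems seen through an unknown linear change of variables. Our upper bounds hold for all problems, and our lower bounds already hold for affine ones.

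The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1.4 Related Work

**Momentum on non-convex problems.** Known speed-ups use additional structure, such as a Lipschitz Hessian [3, 10], an aiming condition [9], or a river-valley landscape [13]. Tao et al. [18] separate SGD from Muon, a method designed for a particular known geometry.

**Random scaling.** The closest upper bounds are those of Cutkosky, Mehta and Orabona [4]. They find $(\delta,\epsilon)$-Goldstein stationary points using $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, or $O(\delta^{-1/2}\epsilon^{-3/2})$ exact gradients of a smooth function. Substituting $\delta=\varepsilon/L$ and $\epsilon=\varepsilon/\sqrt\kappa$ already gives our two exponents for their clipped online-learning schemes. We show that a linear momentum method attains these exponents and that they are optimal under (1).

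Exponential scaling of the step is due to Zhang and Cutkosky [20] and is related to continuized acceleration [7]. Lemma 2.1 is a discrete, stochastic, multi-vector analogue of [10, Lemma 4].

**Lower bounds.** The Euclidean case is treated in [1, 2], and under the PL condition in [16, 19]. We use zero-chains and random rotations [2], randomly revealed coordinates [1], quadratic chains between non-convex links [12], and Lasry–Lions smoothing [11]. Our SGD example follows Drori and Shamir [6] in placing the noise on fresh coordinates. The additional ingredients are hidden coordinates that make a small gradient large in the dual norm, and a long chain whose gradient stays bounded.

## 2 Analysis of Aggregated Heavy-Ball Method

Fix $\gamma>0$, momentum parameters $\beta_1=0$ and $\beta_2,\dots,\beta_m\in[0,1)$, and weights $w_1=1$ and $w_2,\dots,w_m>0$ with $\sum_{i\ge2}w_i\le\frac12$. Put
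$$\tau_i=\frac1{1-\beta_i},\qquad\bar\tau=\sum_{i=1}^mw_i\tau_i.$$

> **Algorithm 1 (AggHB).** Set $V_{-1}^{(i)}=0$. For $k=0,\dots,K-1$, obtain $g_k$ at $x_k$ and compute
> $$V_k^{(i)}=\beta_iV_{k-1}^{(i)}+g_k,\qquad y_k=x_k-\gamma V_k^{(1)},\qquad x_{k+1}=y_k-s_k\gamma\sum_{i\ge2}w_i\beta_iV_k^{(i)}.$$
> *Option I:* $s_k=1$ and $L\gamma\bar\tau\le\frac12$.
>
> *Option II:* the $s_k$ are independent exponential variables of mean one, and $L\gamma\le1$.

Option I is exactly the method of [5], with $\gamma_1=m\gamma$ and $\gamma_i=m\gamma w_i\beta_i$ for $i\ge2$. In Option II the admissible $\gamma$ does not depend on the momentum parameters. We analyze both options through the dissipated energy
$$D=\sum_{i\ge2}w_i|V_{K-1}^{(i)}|^2+\sum_{k<K}\sum_{i=1}^m\frac{w_i}{\tau_i}|V_k^{(i)}|^2.$$
All proofs are in the Appendix.

**Lemma 2.1.** *Under (1) and (4), both options satisfy*
$$\mathbb Ef(y_{K-1})+\frac\gamma4\mathbb ED\le\mathbb Ef(x_0)+\gamma\sigma^2K,\tag{5}$$
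$$\sum_{k<K}\mathbb E\big(|y_k-x_k|+|x_{k+1}-y_k|\big)^2\le2\gamma^2\bar\tau\,\mathbb ED.\tag{6}$$

### 2.1 Non-Convex Case

**Theorem 2.2.** *Assume (1), (4) and $\mathbb Ef(x_0)-f_{\inf}\le\Delta$. Let $\hat x$ be uniform on $x_0,\dots,x_{K-1}$. For both options,*
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le27\Big(\frac\Delta{\gamma K}+\sigma^2\Big)\min_{1\le i\le m}\Big\{\frac\kappa{w_i\tau_i}+L^2\gamma^2\tau_i^2\bar\tau\Big\}.$$

The factor $\kappa$ multiplies only the term coming from an averaged gradient, which is small when the memory $\tau_i$ is long. The difference between that average and the current gradient is controlled by (1) with no factor $\kappa$.

**Corollary 2.3.** *Take $m=2$, $w_2=\frac12$ and $\tau_2=\kappa^{1/4}/\sqrt{L\gamma}$. Option II with $\gamma=\min\{\frac1L,\frac\Delta{\sigma^2K}\}$ gives*
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le190\,\kappa^{3/4}\max\Big\{\frac{L\Delta}K,\ \sigma\sqrt{\frac{L\Delta}K}\Big\}.\tag{7}$$
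*Hence $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon^2$ after $O(1+K_{\rm st})$ oracle calls, where*
$$K_{\rm st}=\kappa^{3/4}\frac{L\Delta}{\varepsilon^2}+\kappa^{3/2}\frac{L\Delta\sigma^2}{\varepsilon^4}.$$
*Option I with $\gamma=\min\{\frac1{9\sqrt\kappa L},\frac\Delta{\sigma^2K}\}$ has the same complexity with $\kappa$ in place of $\kappa^{3/4}$ in the first term.*

Here $L\gamma\tau_2^2=\sqrt\kappa$. The non-convex analysis of [5] requires this quantity to be $O(1)$, so the speed-up occurs outside its range of parameters.

### 2.2 Polyak–Łojasiewicz Case

**Corollary 2.4.** *Assume also (3), and let $\Delta\ge2\varepsilon$. Restarting Option II from $\hat x$, with $\Delta$ halved at each restart, gives $\mathbb Ef(\hat x)-f_{\inf}\le\varepsilon$ after $O(K_{\rm PL})$ oracle calls, where*
$$K_{\rm PL}=\kappa^{3/4}\frac L\mu\ln\frac\Delta\varepsilon+\kappa^{3/2}\frac{L\sigma^2}{\mu^2\varepsilon}.$$

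The Euclidean PL condition number can be as large as $\kappa L/\mu$. For general PL functions, linear dependence on that number is unavoidable [19]. The corollary shows that the part caused by a change of norm can be accelerated.

### 2.3 Unknown Condition Number

A *block of level $i\ge0$* is a run of Option II with $m=2$, $w_2=\frac12$ and $\tau_2=2^i$. It makes $2^i$ oracle calls and ends at $y_{2^i-1}$.

A *cycle of level $i$* is a block of level $i$ followed, if $i\ge1$, by two cycles of level $i-1$. Each block starts where the previous one ended. A cycle of level $n$ makes $K=(n+1)2^n$ calls. Its block lengths are those of the universal restart sequence of [14], in reverse order.

**Theorem 2.5.** *Run a cycle of level $n$ with $\gamma=\min\{\frac1L,\frac\Delta{\sigma^2K}\}$. Let $\hat x$ be the starting point of a uniformly chosen block of level $0$. Then, for every norm and every $\kappa$ satisfying (1),*
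$$\mathbb E\|\nabla f(\hat x)\|_*^2\le C(n+1)\,\kappa^{3/4}\max\Big\{\frac{L\Delta}K,\ \sigma\sqrt{\frac{L\Delta}K}\Big\}.$$

Neither the run nor its output depends on $\kappa$.

## 3 Lower Bounds

A *randomized method* chooses $x_k$ as a measurable function of a random seed and the previous oracle answers. Its output counts as its last point. It is *$R$-bounded* if always $|x_k-x_0|\le R$. The radius is arbitrary, but it is fixed before the dimension. By Lemma 2.1, stopping AggHB when it leaves a large enough ball affects it with arbitrarily small probability, uniformly in $d$.

**Theorem 3.1.** *Let $\kappa\ge C$ and $L,\Delta,\varepsilon,\sigma,R>0$. For all sufficiently large $d$ and every $R$-bounded randomized method on $\mathbb R^d$, the following hold.*

*(a) Suppose $L\Delta/\varepsilon^2\ge C\ln\kappa$. There is an affine problem on which, with probability at least $\frac12$, we have $\|\nabla f(x_k)\|_*>\varepsilon$ for all $k\le cK_{\rm st}$.*

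*(b) Suppose $L/\mu\ge C\ln\kappa$ and $\Delta\ge C\varepsilon$. There is an affine problem satisfying (3) on which, with probability at least $\frac12$, we have $f(x_k)-f_{\inf}>\varepsilon$ for all $k\le cK_{\rm PL}$.*

The hard function confines the method to a subspace on which a Euclidean slope of order $\varepsilon/\sqrt\kappa$ has dual norm $\varepsilon$. This leaves room for $\sqrt\kappa L\Delta/\varepsilon^2$ consecutive obstacles. Each costs $\kappa^{1/4}$ queries, or $\kappa\sigma^2/\varepsilon^2$ samples. For $\sigma=0$, the same functions give both bounds for every method whose points lie in the span of the past gradients.

**Theorem 3.2.** *Let $\kappa\ge C$, $L\ge C\mu$ and $\Delta,\sigma>0$. In each case below there is an affine problem satisfying (3) on which, surely, $f(x_k)-f_{\inf}\ge c\Delta$ for all $k\le K$.*

*(a) The method is SGD with preset positive stepsizes, and $K=c\kappa^2L\sigma^2/(\mu^2\Delta)$.*

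*(b) The method is $x_{k+1}=x_k-\sum_{j\le k}h_{kj}g_j$ with preset $h_{kj}\ge0$, the gradients are exact, and $K=c\kappa L/\mu$.*

Taking $\mu=C\varepsilon^2/\Delta$ and using (3) gives the SGD lower bound in the table. The matching upper bound follows from [8] with Euclidean accuracy $\varepsilon/\sqrt\kappa$. Part (b) also covers Option I, so the random factor in Corollary 2.3 cannot simply be dropped.

## 4 Conclusion

When the geometry of a smooth non-convex problem is unknown, momentum gives a polynomial gain in both iterations and samples. AggHB attains the best possible gain, for stationarity and for PL minimization.

Our lower bound is high-dimensional. It does not cover PL ratios $L/\mu$ below $C\ln\kappa$, or arbitrary randomized methods with exactly noiseless gradients. We also do not claim that two momentum vectors are necessary for the optimal noise term.

## A Missing Proofs from Section 2

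### A.1 Proof of Lemma 2.1

All second moments are finite by induction, since $\nabla f$ is Lipschitz. Set $y_{-1}=x_0$ and
$$u_k=\gamma\sum_{i\ge2}w_i\beta_iV_k^{(i)},\qquad A_k=\sum_{i\ge2}\frac{w_i}{\tau_i}|V_k^{(i)}|^2,\qquad B_k=\sum_{i\ge2}w_i|V_k^{(i)}|^2.$$
We first claim that
$$\mathbb Ef(x_k)\le\mathbb E\Big[f(y_{k-1})-\langle\nabla f(x_k),u_{k-1}\rangle+\frac\gamma4A_{k-1}\Big].$$
For Option I this follows from smoothness and $\frac L2|u_{k-1}|^2\le\frac L2\gamma^2\bar\tau A_{k-1}$. For Option II, integration by parts against $e^{-s}$ gives
$$\mathbb E_sf(y-su)=f(y)-\mathbb E_s\langle\nabla f(y-su),u\rangle,$$
which implies the claim.

Both options have $L\gamma\le1$. Smoothness and $\mathbb E|\nabla f(x_k)|^2\ge\mathbb E|g_k|^2-\sigma^2$ therefore give
$$\mathbb Ef(y_k)\le\mathbb E\Big[f(x_k)-\frac\gamma2|g_k|^2\Big]+\gamma\sigma^2.$$
Expanding $|V_k^{(i)}|^2$ and using $\beta_i^2\le1-1/\tau_i$ gives
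$$\frac\gamma2\mathbb EB_k\le\mathbb E\Big[\frac\gamma2B_{k-1}-\frac\gamma2A_{k-1}+\langle\nabla f(x_k),u_{k-1}\rangle+\frac\gamma4|g_k|^2\Big].$$
When we add the three inequalities, the inner products cancel:
$$\mathbb E\Big[f(y_k)+\frac\gamma2B_k\Big]\le\mathbb E\Big[f(y_{k-1})+\frac\gamma2B_{k-1}-\frac\gamma4\big(A_{k-1}+|g_k|^2\big)\Big]+\gamma\sigma^2.$$
Summing over $k$ and using $B_{K-1}\ge A_{K-1}$ proves (5).

Since $\mathbb Es_k=1$ and $\mathbb Es_k^2\le2$, the $k$-th term in (6) is at most $2\gamma^2\mathbb E(\sum_{i\ge1}w_i|V_k^{(i)}|)^2$. The Cauchy–Schwarz inequality proves (6). ∎

### A.2 Proof of Theorem 2.2

Put $P=\Delta/(\gamma K)+\sigma^2$. By (5), $\mathbb ED\le4KP$. Fix $i$ and drop it from the notation. Write $\nabla f(x_k)=V_k/\tau-\Xi_k+e_k$, where
$$\Xi_k=\frac1\tau\sum_{l\le k}\beta^{k-l}\big(g_l-\nabla f(x_l)\big),\qquad e_k=\nabla f(x_k)-\frac1\tau\sum_{l\le k}\beta^{k-l}\nabla f(x_l).$$
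By (2), the definition of $D$, and orthogonality of martingale increments,
$$\frac1K\sum_k\mathbb E\|V_k/\tau\|_*^2\le\frac{4\kappa P}{w\tau},\qquad\mathbb E\|\Xi_k\|_*^2\le\frac{\kappa\sigma^2}\tau\le\frac{\kappa P}{w\tau}.$$

We have $e_0=\beta\nabla f(x_0)$ and $e_k=\beta(e_{k-1}+\nabla f(x_k)-\nabla f(x_{k-1}))$. By (1) and convexity of the square,
$$\|e_k\|_*^2\le\beta\|e_{k-1}\|_*^2+\tau L^2|x_k-x_{k-1}|^2.$$
Summing and using (2) and (6), we obtain
$$\frac1K\sum_k\mathbb E\|e_k\|_*^2\le2\tau L\gamma P+8L^2\gamma^2\tau^2\bar\tau P.$$
Finally, $2\tau L\gamma\le\frac1{w\tau}+w\tau^3L^2\gamma^2$ and $w\tau\le\bar\tau$. Hence
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le3P\Big(\frac{6\kappa}{w\tau}+9L^2\gamma^2\tau^2\bar\tau\Big).\qquad∎$$

### A.3 Proofs of Corollaries 2.3 and 2.4

The chosen parameters satisfy $\tau_2\ge1$, $\bar\tau\le\frac32\tau_2$ and $P\le2\Delta/(\gamma K)$. In Option I we have $L\gamma\bar\tau\le\frac32\kappa^{1/4}\sqrt{L\gamma}\le\frac12$, as required. The term $i=2$ of the minimum in Theorem 2.2 is at most $\frac72\kappa^{3/4}\sqrt{L\gamma}$. The resulting bound is $189\kappa^{3/4}L\Delta/(K\sqrt{L\gamma})$. Substituting $\gamma$ proves Corollary 2.3.

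For Corollary 2.4, suppose stage $s$ starts with expected gap at most $\Delta_s=2^{-s}\Delta$. Give it
$$K_s=\Big\lceil190\,\kappa^{3/4}\frac L\mu+190^2\kappa^{3/2}\frac{L\sigma^2}{\mu^2\Delta_s}\Big\rceil$$
calls. The right side of (7) is then at most $\mu\Delta_s$. By (3), the new expected gap is at most $\Delta_s/2$. Sum $K_s$ over $0\le s<\lceil\log_2(\Delta/\varepsilon)\rceil$. ∎

### A.4 Proof of Theorem 2.5

Let $D_b$, $\ell_b$ and $j(b)$ be the dissipated energy, Euclidean path length and level of block $b$. Summing (5) over the blocks gives $\sum_b\mathbb ED_b\le4KP$, with $P$ as above. It also shows that every block starts with expected gap at most $2\Delta$. By (6), $\mathbb E\ell_b^2\le3\gamma^24^{j(b)}\mathbb ED_b$.

Fix a level $i\le n$ and put $\tau=2^i$. The blocks of a cycle $\mathcal C$ of level $i$ satisfy $\sum_{b\in\mathcal C}4^{j(b)}\le2\tau^2$. By Cauchy–Schwarz, its path length satisfies
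$$\mathbb E\ell_{\mathcal C}^2\le6\gamma^2\tau^2\sum_{b\in\mathcal C}\mathbb ED_b.$$

Let $V$ be the last value of $V^{(2)}$ in the first block $b$ of $\mathcal C$. Then $|V|^2\le2D_b$. Also, $V$ is a sum of oracle answers with weights in $[0,1]$ whose total is at least $\tau/2$. Its noise part $\Xi$ satisfies $\mathbb E|\Xi|^2\le\tau\sigma^2$. By (1) and (2), every point $x$ visited in $\mathcal C$ satisfies
$$\|\nabla f(x)\|_*\le\frac{2\sqrt\kappa}\tau\big(|V|+|\Xi|\big)+L\ell_{\mathcal C}.$$
The output lies in a uniformly chosen one of the $K/((n+1)\tau)$ disjoint cycles of level $i$. Therefore
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le C(n+1)P\Big(\frac\kappa\tau+L^2\gamma^2\tau^3\Big).$$

Let $\tau_*=\kappa^{1/4}/\sqrt{L\gamma}\ge1$. If $\tau_*\le2^n$, choose $\tau\in(\tau_*/2,\tau_*]$ and conclude as in A.3. Otherwise the claimed bound equals $C\sqrt\kappa L\Delta\tau_*/2^n\ge CL\Delta$, whereas (2) gives $\mathbb E\|\nabla f(\hat x)\|_*^2\le4L\Delta$. ∎

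## B Missing Proofs from Section 3

The auxiliary notation here is independent of Appendix A. We take $x_0=0$. Fix integers $\tau\ge2$ and $Q\ge\max\{1,\ln\tau\}$, and put
$$\eta=\tau^{-2},\qquad N=Q\tau^2,\qquad T=N\tau.$$
Eventually $\tau$ will be of order $\kappa^{1/4}$. Positive parts of vectors are taken coordinatewise. The vector $q_{>k}$ is $q$ with its first $k$ coordinates set to zero.

### B.1 A Chain with Bounded Gradient

By (2), a smooth function with gap $O(Q)$ has gradient $O(\sqrt Q)$. We therefore need a chain with $N$ links whose gradient is much smaller than $\sqrt N$.

**Lemma B.1.** *There is a $6$-smooth function $S_0:\mathbb R^N\to[0,N]$ whose gradient $g=\nabla S_0(q)$ has the following properties.*

1. *$|g|\le\sqrt Q$, and $0\le g_j\le2(q_j)_+$ for all $j$.*
2. *If $|g|\le\frac16$, there is $k\in\{0,\dots,N\}$ such that $g_j\ge\frac12(q_j)_+$ for all $j>k$, and either $k=0$ or $q_k\ge1/\sqrt2$.*

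*Proof.* Let $\omega(s)=\int_0^s\min\{t,\sqrt Q\}\,dt$ and $R_k=|(y_{>k})_+|$. Define
$$\ell_k(y)=k+\omega(R_k),\qquad\ell=\min_{0\le k\le N}\ell_k,\qquad S_0(q)=\max_y\{\ell(y)-|y-q|^2\}.$$
Since $0\le\ell\le\ell_N=N$, we have $0\le S_0\le N$.

The gradient $\nabla\ell_k(y)$ is the projection of $(y_{>k})_+$ onto the ball of radius $\sqrt Q$, so it is $1$-Lipschitz. Thus $|y|^2-\ell(y)$ is $1$-strongly convex, and $S_0(q)+|q|^2$ is its conjugate evaluated at $2q$. It follows that the maximizer $y$ is a $2$-Lipschitz function of $q$ and that $g=2(y-q)$. This proves smoothness.

The optimality condition says that $g=\sum_k\lambda_k\nabla\ell_k(y)$, a convex combination over the indices active at $y$. Hence $|g|\le\sqrt Q$ and $0\le g\le y_+$. Since $y=q+g/2$, we get $q_+\le y_+\le2q_+$. This proves property 1.

Let $k_0$ be the smallest active index. Since $\omega(R_{k_0})\le N$, we have $R_{k_0}\le N+1$. Put $\phi(s)=\max\{1,s\min\{s,\sqrt Q\}\}$. Define $h_j=(y_j)_+/\phi(R_{j-1})$ for $j>k_0$, and $h_j=0$ otherwise. As $\phi$ is nondecreasing,
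$$|h|^2=\sum_{j>k_0}\frac{R_{j-1}^2-R_j^2}{\phi(R_{j-1})^2}\le\int_0^{N+1}\frac{2s\,ds}{\phi(s)^2}\le2+\frac{2\ln(N+1)}Q\le8.$$
For the same reason, $\langle\nabla\ell_k(y),h\rangle\ge\min\{1,R_k^2\}$ for every active $k$.

If $|g|\le\frac16$, then $\sum_k\lambda_k\min\{1,R_k^2\}\le\frac12$. So the active indices with $R_k<1$ carry weight at least $\frac12$. There is only one such index, because it must equal $\lfloor\ell(y)\rfloor$. Call it $k$. Then $g_j\ge\frac12(y_j)_+\ge\frac12(q_j)_+$ for $j>k$. If $k\ge1$, the inequality $\ell_{k-1}(y)\ge\ell_k(y)$ gives
$$1\le\omega(R_{k-1})-\omega(R_k)\le\tfrac12(y_k)_+^2\le2(q_k)_+^2.\qquad∎$$

We next give each link an entrance $p_j$ and an exit $q_j$. Moving the entrance, however far, must not reveal the exit.

**Lemma B.2.** *There are a $C$-smooth function $S(p,q)$ on $\mathbb R^{2N}$ and a $1$-smooth function $\Lambda$ on $\mathbb R^N$, with $|S|\le CN$, $|\nabla S|\le C\sqrt Q$, $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, such that:*

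1. *If $q_N=0$, then $|\nabla_pS+\nabla_qS|\ge c$.*
2. *Let $\tilde S=S+\Lambda(p-q)$ and $1\le k\le N$. Suppose $q_j=0$ for $j\ge k$ and $p_j=0$ for $j>k$. Then the derivatives of $\tilde S$ in all these variables vanish, and $|\partial_{p_k}\tilde S|\le C$.*

*Proof.* We will choose absolute constants $\theta,\alpha\in(0,1]$, in this order. Let $\nu(s)=\theta^2s^2/(1+\theta^2s^2)$, so that $|\nu'|\le\theta$ and $|\nu''|\le2$. Set $a_0=u_0=1$ and
$$a_j=\arctan q_j,\qquad u_j=\sqrt{a_j^2+\nu(p_j)^2}\le2\quad(1\le j\le N),\qquad\rho_i=\sum_{j>i}u_j^2.$$
Define
$$\psi_i=a_i\nu(p_i-q_i)+a_i^2\arctan p_{i+1},\qquad\Gamma=\sum_{i=0}^N\psi_ie^{-\rho_i},$$
where the first summand of $\psi_0$ is omitted and $p_{N+1}=0$. Finally, put
$$S=S_0(q)-S_0(-q)+\alpha\Gamma,\qquad\Lambda(r)=\alpha\sum_j\int_0^{r_j}\nu(s)\,ds.$$
The claims about $\Lambda$ are immediate.

*Size and smoothness.* Since $\nu(p_i-q_i)\le\nu(p_i)+\min\{1,|q_i|\}\le Cu_i$, we have $|\psi_i|\le Cu_i^2$ and $|\nabla\psi_i|\le Cu_i$. The Hessian of $\psi_i$ is bounded by $C$. Also $|\nabla\rho_i|\le2\sqrt{\rho_i}$, and the Hessian of $\rho_i$ is bounded by $C$.

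For a unit direction $h$, let $h_i$ be the length of its part in the variables $p_i,q_i,p_{i+1}$. Then $\psi_ie^{-\rho_i}$ and its first two derivatives along $h$ are bounded by $C(u_i^2+h_i^2)e^{-\rho_i/2}$. We have $\sum_ih_i^2\le2$. The intervals $(\rho_i,\rho_i+u_i^2)$ are disjoint and have length at most $4$, so
$$\sum_iu_i^2e^{-\rho_i/2}\le e^2\int_0^\infty e^{-s/2}\,ds=2e^2.$$
Thus $\Gamma$, its gradient and its Hessian are bounded by $C$. With Lemma B.1 this gives the bounds on $S$.

The same integral comparison shows that $\Sigma_j=\sum_{i<j}\psi_ie^{-\rho_i}$ satisfies $|\Sigma_j|\le C_0e^{-\rho_j}$, with $C_0\ge1$ independent of $\theta$. Fix $\theta=1/(4C_0)$.

*Property 2.* Write $r_j=p_j-q_j$ and $a_j'=1/(1+q_j^2)$. Then
$$\partial_{q_j}\Gamma=e^{-\rho_j}\big[a_j'\nu(r_j)-a_j\nu'(r_j)+2a_ja_j'\arctan p_{j+1}\big]-2a_ja_j'\Sigma_j,$$
$$\partial_{p_j}\Gamma=e^{-\rho_j}a_j\nu'(r_j)+\frac{e^{-\rho_{j-1}}a_{j-1}^2}{1+p_j^2}-2\nu(p_j)\nu'(p_j)\Sigma_j.$$
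At the points in question, $a_j=\rho_j=0$ for $j\ge k$. So $\alpha\partial_{q_j}\Gamma=\alpha\nu(r_j)$, which cancels $\partial_{q_j}\Lambda(p-q)$. The $S_0$ terms contribute nothing, by Lemma B.1. For $j>k$, every term of $\partial_{p_j}\tilde S$ vanishes. Finally, $|\partial_{p_k}\tilde S|\le|\nabla\Gamma|+1\le C$.

*Property 1.* Add the two formulas. Using $a_j'\nu(r_j)\ge\nu(p_j)-C|q_j|$ and the choice of $\theta$, we get
$$(\partial_{p_j}+\partial_{q_j})\Gamma\ge m_j-C|q_j|,\qquad m_j=\tfrac12e^{-\rho_j}\nu(p_j)+\frac{e^{-\rho_{j-1}}a_{j-1}^2}{1+p_j^2}.\tag{8}$$
The gradient of $S_0(q)-S_0(-q)$ is $g^++g^-$, where $g^\pm=(\nabla S_0)(\pm q)\ge0$. If $|g^++g^-|>\frac16$, the claim holds for small $\alpha$, because $|\nabla\Gamma|\le C$.

Otherwise Lemma B.1 applies at both $q$ and $-q$. Let $k$ be the larger of the two indices it provides. Then $|a_k|\ge\frac12$, so $k<N$. Moreover $g_j^++g_j^-\ge|q_j|/2$ for $j>k$, and hence $|q_{>k}|\le1$. For small $\alpha$, (8) gives
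$$(\partial_{p_j}+\partial_{q_j})S\ge\alpha m_j\qquad(j>k).$$
It remains to show that $\sum_{j>k}m_j^2\ge c$.

If $\sum_{j>k}\nu(p_j)^2\le\frac14$, then $|p_{k+1}|\le1/\theta$ and $\rho_k\le\frac54$, so $m_{k+1}\ge c$. Otherwise take the largest $l>k$ with $\sum_{j\ge l}\nu(p_j)^2>\frac14$. Then $\rho_j\le\frac54$ for $j\ge l$, so $\sum_{j\ge l}m_j^2\ge c$. ∎

### B.2 The Hard Function

Let $E_j$ be the span of the first $j$ coordinate vectors.

**Lemma B.3.** *There are a function $F$ on some $\mathbb R^n$ and an inner-product norm with $c\eta|v|\le\|v\|\le C|v|$ such that:*

1. *$F$ is $C$-smooth in $\|\cdot\|$, $\inf F=0$, $F(0)\le CQ$, and $F\le CQ\|\nabla F\|_*^2$ everywhere.*
2. *If $v\in E_j$ and $j<T$, then $F(v)\ge Q/2$ and $\nabla F(v)\in E_{j+1}$.*
3. *If in addition $\tau$ divides $j$, then $|\partial_{j+1}F(v)|\le C\eta$.*

*Proof. The norm.* Write $v=(x,w,t)$, with $x\in\mathbb R^{N\times\tau}$ ordered row by row, $w\in\mathbb R^{2N}$ and $t\in\mathbb R$. Put $p_i=x_{i,1}$ and $q_i=x_{i,\tau}$. Let $\tilde x$ be $x$ with its first and last columns divided by $\sqrt\tau$. Define
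$$\zeta_{i,j}=\tilde x_{i,j}-\tilde x_{i,j+1}\ \ (j<\tau),\qquad y=(p,q)-w,\qquad z=\eta w,$$
$$\|v\|^2=|\zeta|^2+|y|^2+|z|^2+t^2.$$
Clearly $\|v\|\le C|v|$. Conversely, $|w|\le\|v\|/\eta$, $|(p,q)|\le2\|v\|/\eta$ and $|\tilde x|\le|q|+\tau|\zeta|$. Hence $|v|\le C\|v\|/\eta$.

The vector $r=p-q$ is a linear function of $\zeta$, namely $r_i=\sqrt\tau\sum_j\zeta_{i,j}$, and $|r|\le\tau|\zeta|$. In the coordinates $(\zeta,y,z,t)$, the following directions are realized by vectors $v$:
$$\big(0,0,(u,u),0\big)\ \text{ for any }u\in\mathbb R^N,\qquad\big(\zeta,0,\eta(r(\zeta),0),0\big)\ \text{ for any }\zeta.\tag{9}$$
For the first, make each row of $\tilde x$ constant. For the second, take $q=0$. In both cases take $w=(p,q)$.

*The function.* Let $W(\zeta)=|\zeta|^2-\eta\Lambda(r)$. Since $\eta\tau^2=1$, it is $3$-smooth and $1$-strongly convex, with minimum $0$ at the origin. In particular $0\le W\le\frac12|\nabla W|^2$.

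Let $\Pi(z)=z/\sqrt{1+|z|^2/Q}$. This map is $1$-Lipschitz and bounded by $\sqrt Q$. Its Jacobian equals $I$ at $0$ and is $C/\sqrt Q$-Lipschitz. Consequently
$$\Phi(y,z)=\eta S(y)+S(y+\Pi(z))-S(y)$$
is $C$-smooth and $C\sqrt Q$-Lipschitz, and $|\Phi|\le C_1Q$ for an absolute constant $C_1$.

For a small absolute constant $\delta\in(0,1]$, define
$$\chi=e^{-|z|^2-y_{2N}^2},\qquad H=(C_1+2)Q-\Phi+\delta(t-\chi\arctan t),$$
$$\Theta(s)=\int_0^s\min\{1,s'_+/Q\}\,ds',\qquad F=W(\zeta)+\Theta(H)+t_+^2.$$
If $|t|\le1$, then $H\ge Q$. In that case $\Theta'(H)=1$ and $F\ge Q/2$.

*Property 1.* The function $H$ is $C$-smooth and $C\sqrt Q$-Lipschitz. The derivative $\Theta'$ is bounded by $1$ and is $1/Q$-Lipschitz. Hence $F$ is $C$-smooth in $(\zeta,y,z,t)$, and therefore in $\|\cdot\|$. Clearly $F\ge0$ and $F(0)\le CQ$. Also $F=0$ when $\zeta=0$ and $t$ is very negative.

For the PL inequality put $G=\|\nabla F(v)\|_*$. We have
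$$G\ge\partial_tF=\delta\,\Theta'(H)\Big(1-\frac\chi{1+t^2}\Big)+2t_+,$$
so $t_+\le G$. We claim that $\Theta'(H)\le CG$. The last display proves this if $|t|\ge1$ or $|z|^2+y_{2N}^2\ge\delta^2$.

In the remaining case $\Theta'(H)=1$. Let $y'$ be $y$ with its last coordinate set to zero. Then $|\nabla_zH+\nabla S(y')|\le C\delta$, with $C$ independent of $\delta$. Differentiate $F$ along the first family in (9) and use Lemma B.2. This gives $G\ge c-C\delta$, which proves the claim once $\delta$ is small.

Now differentiate along the second family in (9), with first component $\nabla W$. That direction has norm at most $\sqrt2|\nabla W|$. Therefore
$$|\nabla W|\le\sqrt2\,G+C\sqrt Q\,\Theta'(H)\le C\sqrt Q\,G.$$
If $H\le Q$, then $\Theta(H)=\frac Q2\Theta'(H)^2$. If $H>Q$, then $\Theta(H)\le CQ+t_+\le CQ\,\Theta'(H)^2+t_+^2$. Together these bounds give $F\le CQG^2$.

*Properties 2 and 3.* On $E_{T-1}$ we have $w=0$, $t=0$ and $q_N=0$. Thus $F\ge Q/2$, $\chi=1$ and $\partial_tF=0$. At $z=0$ we have $\nabla_y\Phi=\eta\nabla S$ and $\nabla_z\Phi=\nabla S$. This gives the cancellation that hides $w$:
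$$\nabla_wF=\nabla_y\Phi-\eta\nabla_z\Phi=0.$$

The remaining gradient is that of $x\mapsto|\zeta|^2-\eta\tilde S(p,q)$. The quadratic term couples only neighboring coordinates within a row. Suppose $v\in E_j$ with $(k-1)\tau\le j<k\tau$. By Lemma B.2, the gradient of $\tilde S$ has no coordinates after $p_k$, whose index is $(k-1)\tau+1\le j+1$. This proves property 2. If $j=(k-1)\tau$, row $k$ vanishes, so $\partial_{j+1}F=-\eta\,\partial_{p_k}\tilde S$. This proves property 3. ∎

### B.3 Two Chains

Call a problem on $\mathbb R^n$ an *$(M,\lambda)$-chain* if there are subspaces $\mathcal E_0\subset\dots\subset\mathcal E_M=\mathbb R^n$ with the following property. The oracle has the form $g(v,Z)$ with $Z\sim\mathrm{Bernoulli}(\lambda)$, and
$$v\in\mathcal E_j,\ j<M\quad\Longrightarrow\quad g(v,Z)\in\mathcal E_{j+Z}.$$
Its *height* is the infimum of the objective over $\mathcal E_{M-1}$.

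**Lemma B.4.** *The following chains exist, with the norm bounds and property 1 of Lemma B.3.*

*(i) For $\lambda\in(0,1]$: an $(N,\lambda)$-chain of height at least $Q/2$, with variance at most $C\eta^2(1/\lambda-1)$ in the dual norm.*

*(ii) For an integer $J\ge1$: a $(JT,1)$-chain with exact gradients and height at least $c^JQ$.*

*Proof of (i).* Add variables $o\in\mathbb R^N$ on which $F$ does not depend, and use the squared norm $\|v\|^2+|o-p|^2$. The norm bounds and property 1 are preserved. The vector $e_{p_k}-e_{o_k}$ has dual norm at most $1$.

For $k<N$ let $\mathcal E_k=E_{k\tau}\oplus\mathbb R^N$, and let $\mathcal E_N$ be the whole space. At a query, let $k$ be the smallest index whose subspace contains it. If $k=N$, return the exact gradient. Otherwise return
$$\nabla F+(Z/\lambda-1)\,\partial_{p_{k+1}}F\cdot(e_{p_{k+1}}-e_{o_{k+1}}).$$
This estimate is unbiased. When $Z=0$, its $p_{k+1}$ coordinate vanishes. Properties 2 and 3 of Lemma B.3 give the remaining claims.

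*Proof of (ii).* Let $\varsigma^2=Q/(8F(0))\in[c,\frac14]$. Take $J$ separate blocks of variables and the functions $F_s(v^s)=\varsigma^{2s}F(\varsigma^{-s}v^s)$, $0\le s<J$. The squared norm is the sum of the squared norms of the blocks. Define
$$\mathcal F=F_0+\sum_{s=1}^{J-1}\Psi(F_{s-1}/4,F_s),\qquad\Psi(a,b)=\frac{(b-a)_+^2}b,\quad\Psi(a,0)=0.$$
For $a,b\ge0$ we have $b-2a\le\Psi(a,b)\le b$. Hence $\frac12\sum_sF_s\le\mathcal F\le\sum_sF_s$. In particular $\inf\mathcal F=0$ and $\mathcal F(0)\le CQ$.

*Smoothness.* Let $A,B\ge0$ be $C$-smooth, and put $\vartheta=\min\{1,A/B\}$, with $\vartheta=1$ where $B=0$. Then
$$\nabla\Psi(A,B)=(1-\vartheta^2)\nabla B-2(1-\vartheta)\nabla A.\tag{10}$$
Where $B=0$, this follows from $0\le\Psi\le B$. The right side vanishes where $A\ge B$. Where $A<B$, the gradients of $A$ and $B$ are $O(\sqrt B)$ by (2), and the gradient of $\vartheta$ is $O(1/\sqrt B)$. So (10) is $C$-Lipschitz along any segment that avoids $\{B=0\}$.

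Moreover, (10) is everywhere $O(\sqrt B)$, and $\sqrt B$ is $C$-Lipschitz. This handles segments that meet $\{B=0\}$. Each block appears in at most two terms, so $\mathcal F$ is $C$-smooth.

*PL inequality.* By (10), the gradient of $\mathcal F$ in block $s$ is $\theta_s\nabla F_s$ for a scalar $\theta_s$. Since $\Psi(A,B)=(1-\vartheta^2)B-2(1-\vartheta)A$, the same scalars satisfy $\mathcal F=\sum_s\theta_sF_s$. Cauchy–Schwarz and $\sum_sF_s\le2\mathcal F$ give
$$\mathcal F\le2\sum_s\theta_s^2F_s\le CQ\|\nabla\mathcal F\|_*^2.$$

*Chain property.* For $0\le j<T$, let $\mathcal E_{sT+j}$ consist of the vectors with arbitrary blocks before $s$, with $v^s\in E_j$, and with zero blocks after $s$. On this subspace $F_l\le F_{l-1}/4$ for all $l>s$, by the choice of $\varsigma$. So the gradient vanishes in all later blocks, and in block $s$ it lies in $E_{j+1}$. Finally, $\mathcal F\ge F_{J-1}/2\ge\varsigma^{2J-2}Q/4$ on $\mathcal E_{JT-1}$. ∎

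### B.4 From Chains to Randomized Methods

**Lemma B.5.** *Let $F$ be an $(M,\lambda)$-chain satisfying (1) and (3) in an inner-product norm. Suppose $\inf F=0$, the height is $a>0$, and the dual-norm variance is at most $\sigma^2/2$, where $\sigma>0$. For all large $d$ and every $R$-bounded method, there is an affine problem on $\mathbb R^d$, with the same $L,\mu,\kappa$ and initial gap, such that*
$$\Pr\big[f(x_k)-f_{\inf}\ge a/2\ \text{ for all }k\le M/(8\lambda)\big]\ge\tfrac12.$$

*Proof.* Let $U\in\mathbb R^{d\times n}$ be a uniformly random matrix with orthonormal columns. Put $f(x)=F(U^\top x)$, and use the squared norm $\|U^\top x\|^2+|x-UU^\top x|^2$. This preserves (1), (3) and the gap. It also gives $\|Ug\|_*=\|g\|_*$.

Let $P_j$ be the Euclidean projection onto $\mathcal E_j$, and fix a small $\delta>0$. For $v\in\mathbb R^n$, let $j(v)$ be the largest $j\ge1$ with $|(P_j-P_{j-1})v|>\delta$, or $0$ if there is none. Set $\bar v=P_{j(v)}v$, so that $|v-\bar v|^2\le M\delta^2$.

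Let $K=\lfloor M/(8\lambda)\rfloor$ and $\lambda'=1/(8K+8)$. At $x$, with $v=U^\top x$, the oracle returns
$$U\Big[g(\bar v,Z)+\frac{Z'}{\lambda'}\big(\nabla F(v)-\nabla F(\bar v)\big)\Big],$$
where $Z'\sim\mathrm{Bernoulli}(\lambda')$ is independent of $Z$. This oracle is unbiased. Its dual-norm variance is at most $\sigma^2/2+L^2M\delta^2/\lambda'$, which is at most $\sigma^2$ for small $\delta$. By (2), $\sqrt F$ is Lipschitz, so we may also assume that $F\ge a/2$ within distance $\delta$ of $\mathcal E_{M-1}$.

Put $J_k=\sum_{l<k}Z_l$. By Markov's inequality and a union bound, with probability at least $\frac34$ we have $J_K<M$ and $Z_l'=0$ for all $l<K$. Condition on such values and on the seed of the method.

Consider an ideal run in which the $k$-th answer is $Ug(\bar v_k,Z_k)$, where $v_k=P_{J_k}U^\top x_k$. By the chain property and induction, its point $x_k$ depends only on the restriction of $U$ to $\mathcal E_{J_k}$. Given that restriction, the rest of $U$ is a uniform orthonormal frame in a space of dimension at least $d-n$. Hence
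$$\mathbb E|(I-P_{J_k})U^\top x_k|^2\le\frac{nR^2}{d-n}.$$
For large $d$, with probability at least $\frac78$, all these vectors with $k\le K$ have length at most $\delta$.

On this event, $U^\top x_k$ and $v_k$ have the same rounding. By induction the real and ideal runs coincide, and every $U^\top x_k$ is within $\delta$ of $\mathcal E_{M-1}$. The total probability exceeds $\frac12$, so some fixed $U$ works. ∎

### B.5 Proof of Theorem 3.1

Choose $\tau=\lfloor c\kappa^{1/4}\rfloor$. After multiplication by an absolute constant, the norms in Lemma B.4 satisfy the first part of (1).

Replace the objective $F$ of either chain by $cL\ell^2F(v/\ell)$, with $\ell>0$, and scale its oracle accordingly. The new function is $L$-smooth, has PL constant at least $cL/Q$, and has initial gap at most $CL\ell^2Q$. Its height is at least $cL\ell^2Q$ in case (i) and $c^JL\ell^2Q$ in case (ii).

In case (i), the choice $\lambda=\min\{1,CL^2\ell^2/(\kappa\sigma^2)\}$ makes the variance at most $\sigma^2/2$. Lemma B.5 then gives the two lower bounds
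$$\frac N{8\lambda}\ge c\,Q\kappa^{3/2}\frac{\sigma^2}{L^2\ell^2},\qquad\frac{JT}8\ge c\,JQ\kappa^{3/4}.\tag{11}$$

For (a), take $\ell=C\varepsilon/L$, then $Q=\lfloor cL\Delta/\varepsilon^2\rfloor$, and $J=1$. The gap is at most $\Delta$. By the PL inequality, every point with value at least half the height has $\|\nabla f\|_*\ge cL\ell>\varepsilon$.

For (b), take $Q=\lfloor cL/\mu\rfloor$, so that (3) holds. In case (i), choose $\ell$ by $L\ell^2Q=C\varepsilon$. In case (ii), choose $L\ell^2Q=c\Delta$ and $J=\lceil c\ln(\Delta/\varepsilon)\rceil$. When $\Delta/\varepsilon$ exceeds a large enough constant, both gaps are at most $\Delta$ and both heights exceed $2\varepsilon$.

In both parts the hypotheses ensure $\tau\ge2$ and $Q\ge\max\{1,\ln\tau\}$. The larger bound in (11) is at least $cK_{\rm st}$ in (a) and $cK_{\rm PL}$ in (b). ∎

### B.6 Proof of Theorem 3.2

By rescaling $x$ and $f$, it suffices to construct, for $\mu\le1$, a $C$-smooth function with PL constant $c\mu$ and initial gap $\mu/2$. Let $a_0=0$ and $a_j=2^{j-1}$ for $j\ge1$. Define $\Theta_j$ by
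$$\Theta_j(0)=0,\qquad\Theta_j'(s)=\mu\min\{(s-a_j)_+,\,a_{j+1}-a_j\}.$$
Then $\sum_{j\ge0}\Theta_j(s)=\frac\mu2s_+^2$.

**Part (a).** Let $\gamma_k$ be the stepsizes, $K\le\kappa^2\sigma^2/(8\mu^3)$ and $\gamma_*=\mu^2/(\kappa\sigma^2)$. Put $r_0=1$ and $d_k=\gamma_k\mu r_k/\kappa$. Set $r_{k+1}=r_k$ if $\gamma_k\ge\gamma_*$, and $r_{k+1}=r_k-d_k$ otherwise. Since $K\gamma_*\mu/\kappa\le\frac18$, we have $r_k\in[\frac78,1]$ for $k\le K$.

Use variables $(z,b_0,\dots,b_{K-1})$, with $t=z/\sqrt\kappa$ and squared norm $t^2+|b|^2$. Define
$$B_k(s)=d_k\sin^2\frac{\pi s}{2\gamma_k\sigma},\qquad H_j=1+t+\sum_{k:\,\gamma_k\ge2^j\gamma_*}B_k(b_k),\qquad f=\sum_{j\ge0}\Theta_j(H_j).$$
We have $0\le H_0-H_j\le a_j/4$. Thus the sum is locally finite, $0\le f\le\frac\mu2(H_0)_+^2$, and $\Theta_j'(H_j)\ge\Theta_j'(\frac34H_0)$. It follows that $\inf f=0$ and $\partial_tf\ge\frac34\mu(H_0)_+$. This proves the PL inequality.

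For smoothness, note that $|B_k'|\le2\mu/(\kappa\sigma)$ and $|B_k''|\le5\gamma_*/(\mu\gamma_k)$. In the coordinates $(t,b)$, the Hessian is almost everywhere
$$\sum_j\Theta_j''(H_j)\nabla H_j\nabla H_j^\top+\sum_j\Theta_j'(H_j)\nabla^2H_j.$$
For $j\ge1$, the factor $\Theta_j''(H_j)$ is nonzero only if $H_0\in[a_j,\frac94a_j]$. So the first sum has at most three terms, each of norm at most $\mu+4K\mu^3/(\kappa\sigma)^2\le\frac32$. The second sum is diagonal. The coefficient of $B_k''$ in it is at most $\mu\gamma_k/\gamma_*$, so its norm is at most $5$.

The oracle adds $\pm\sigma e_{b_l}$, with a fair sign, where $l$ is the first index with $b_l=0$. It adds nothing if there is no such index.

We show by induction that iterate $k$ has $b_l=\pm\gamma_l\sigma$ for $l<k$, $b_l=0$ for $l\ge k$, and $H_0=r_k$. At such a point all $B_l'$ vanish and only $\Theta_0$ contributes. The next step lowers $t$ by $d_k$ and moves $b_k$ to $\pm\gamma_k\sigma$. If $\gamma_k\ge\gamma_*$, the term $B_k$ restores exactly $d_k$. This completes the induction. Thus $f(x_k)=\frac\mu2r_k^2\ge\mu/4$.

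**Part (b).** Let $\eta=3/\sqrt\kappa$ and $K+1\le1/(4\eta^2\mu)$. On $\mathbb R^2$, with variables $(y,z)$, put $t=\eta(z-y)$. The squared norm $(y^2+t^2)/3$ satisfies the first part of (1). Let
$$f=\Theta_0(1+t+B(y))+\tfrac\mu2t_+^2,\qquad B(0)=0.$$

At a point with $y=z$ and $B'(y)=2\eta$, the gradient is a nonnegative multiple of $(1,1)$. We can therefore construct $B$ inductively along iterates $x_k=(y_k,y_k)$ with $y_{k+1}\le y_k$.

If $y_k-y_{k+1}\le\eta\mu$, let $B'=2\eta$ on $[y_{k+1},y_k]$. Otherwise, let $B'$ on this interval be a cosine of amplitude $2\eta$, equal to $2\eta$ at both ends, with period in $[\eta\mu,2\eta\mu]$. Outside $[y_K,0]$, continue with such a cosine.

Then $|B'|\le2\eta$, $|B''|\le4\pi/\mu$ and $|B|\le2\eta^2\mu(K+1)\le\frac12$. Hence $f$ is $C$-smooth, and $\inf f=0$. Checking the cases $1+t+B\le1$ and $1+t+B>1$ gives $f\le(\partial_tf)^2/\mu$, which is the PL inequality. Finally, $f(x_k)\ge\Theta_0(\frac12)=\mu/8$ for all $k\le K$. ∎
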